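\documentclass[onecolumn,11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\bf A}}
\newcommand{\Pj}{{\bf P}}
\newcommand{\x}{{\bf x}}
\newcommand{\h}{{\bf h}}
\newcommand{\z}{{\boldsymbol\zeta}}
\newcommand{\nn}{{\boldsymbol\nu}}

\begin{document}

\title{Exact Phase Transition of $\ell_0$ Zero-point Attracting Projection for Gaussian Measurements and Unimodal Amplitudes, under Mild Non-convexity or Low Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In simulations, Zero-point Attracting Projection with the approximate $\ell_0$ penalty ($\ell_0$-ZAP) needs fewer measurements than $\ell_1$ minimization. Its known guarantees, however, apply only where $\ell_1$ minimization already succeeds. This work finds the exact phase transition of the unmodified algorithm in two regimes. The measurements are Gaussian, the sparsity is proportional to the dimension, and the nonzero magnitudes have a bounded nonincreasing density with finite variance. For each non-convexity parameter $\alpha$ there is an explicit curve, strictly below the Donoho--Tanner curve, under which the iterates cannot stay near the signal. Above this curve, $\ell_0$-ZAP with small step-size $\gamma$ goes from the least square solution to an $O(\gamma)$-neighborhood of the signal in $O(1/\gamma)$ steps, and remains there. This is proved at every sparsity ratio if $\alpha$ times the root mean square amplitude is at most $1/12$. It is also proved for every $\alpha$ below an explicit value $\alpha_c$, at all sufficiently small sparsity ratios. The value $\alpha_c$ cannot be increased if the number of iterations is to be independent of the dimension. For Gaussian amplitudes, the ratio to the $\ell_1$ threshold tends to about $0.214$ when the sparsity ratio tends to zero and then $\alpha$ increases to $\alpha_c$. In both regimes the convergence is stable under small noise.
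\end{abstract}

\section{Introduction}

\subsection{Overview of Non-convex Sparse Recovery}

Compressive sensing asks for a vector $\x^*\in\R^N$ with $S$ nonzero entries, given $M<N$ measurements ${\bf y}=\A\x^*$. The standard decoder is
\begin{equation}\label{l1}
\min_{\x}\|\x\|_1,\quad\text{subject to }{\bf y}=\A\x. \tag{$P_1$}
\end{equation}
Let $\A$ be Gaussian, $S/N\to\rho$ and $M/N\to\delta$. Then (\ref{l1}) passes from failure to success at an explicit value of $\delta$, the Donoho--Tanner threshold \cite{dt,stojnic,almt}. Non-convex penalties are used because they appear to work at smaller $\delta$.

Zero-point Attracting Projection (ZAP) \cite{jin} alternates a gradient step on a sparsity penalty with a projection onto the solution space. Wang, Gu and Chen \cite{wgc} proved that its convex version, $\ell_1$-ZAP, converges to a neighborhood of the solution of (\ref{l1}). In their experiments the non-convex version, $\ell_0$-ZAP, needed the fewest measurements, and they left its convergence open. The later work related to this question falls into three groups.

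The first group gives convergence guarantees. Chen and Gu \cite{chengu} treat weakly convex penalties, including that of $\ell_0$-ZAP. They assume the null space property, under which (\ref{l1}) succeeds as well. They also require the non-convexity to be at most a constant divided by the initial Euclidean error, which is $O(N^{-1/2})$ for entries of order one. Whether non-convexity helps for a given matrix and signal is left open there. Local convergence for sharp weakly convex functions is proved in \cite{davis}. Loh and Wainwright \cite{loh} control all stationary points when the curvature of the loss dominates the concavity of the penalty. These results do not locate a threshold. Khajehnejad et al.\ \cite{khaj} show that two-step reweighted $\ell_1$ minimization strictly improves the $\ell_1$ threshold for amplitude laws such as the Gaussian, but they do not identify its phase transition.

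The second group uses the replica method. The penalty of $\ell_0$-ZAP is the minimax concave penalty \cite{zhang}. Sakata and Obuchi \cite{sakata} computed the curve on which the replica solution describing perfect recovery with this penalty becomes stable. They also observed that message passing fails to attain the curve when the non-convexity is strong. Other penalties are studied in \cite{zheng,barbier,morita}.

The third group relies on Approximate Message Passing (AMP), whose correction term makes its iterates exactly tractable. Thresholds below that of (\ref{l1}) are known for AMP with non-convex or Bayesian denoisers \cite{djm,krzakala}. Message passing also gives asymptotics for non-convex estimators under additional conditions \cite{vilucchio,liu}. These analyses do not describe the long-run behavior of a plain descent method such as ZAP.

\subsection{Our Work}

This paper proves that the curve of \cite{sakata} is the exact phase transition of $\ell_0$-ZAP in two regimes. The algorithm is the one simulated in \cite{wgc}, with a fixed parameter $\alpha$, a constant step-size and the least square initial value. The matrix is Gaussian. The nonzero magnitudes follow a law $X$ with a bounded nonincreasing density and $\E X^2<\infty$, which covers Gaussian, Laplace and centered uniform amplitudes. With $Z$ standard Gaussian, the curve is
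\begin{equation}\label{curve}
\delta_\alpha=\min_{\lambda\ge0}\Big\{\rho\big(1+\lambda^2\,\E(1-\alpha X)_+^2\big)+(1-\rho)\,\E(|Z|-\lambda)_+^2\Big\}.
\end{equation}
Setting $\alpha=0$ gives the Donoho--Tanner threshold. For $\alpha>0$, $\delta_\alpha$ is the threshold of weighted $\ell_1$ minimization with the weights $(1-\alpha|x_i^*|)_+$, which depend on the unknown signal.

Below $\delta_\alpha$, the algorithm does not converge to the signal, for any $\alpha$, step-size or initial value. Above $\delta_\alpha$, it converges in each of the following cases.
\begin{itemize}
\item \emph{Mild non-convexity:} $\alpha\sqrt{\E X^2}\le1/12$, and $\rho$ is arbitrary.
\item \emph{Low density:} $\alpha$ is below an explicit value $\alpha_c$, and $\rho$ is a sufficiently small constant.
\end{itemize}
In both cases the threshold is exact at the given $\rho$. The second range of $\alpha$ is optimal at low density for iteration counts independent of $N$. To our knowledge, this is the first proof of an exact phase transition for a non-convex subgradient method at linear sparsity. The bound on $\rho$ in the second case is not explicit, and the case of moderate $\rho$ with strong non-convexity remains open.

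The proof in \cite{wgc} rests on the linear growth of the $\ell_1$ norm on the solution space. The corresponding slope here tends to zero at the threshold, while the concavity of the penalty does not. What compensates for the concavity is the population of small entries of the signal. They reach zero as the iterate moves away from $\x^*$, and this gives the objective an average curvature. Under mild non-convexity, that curvature makes the distance to $\x^*$ decrease. For larger $\alpha$, stationary points are excluded instead, by applying Gordon's theorem to both the kernel and the row space of $\A$.

Section 2 fixes the model and the tools. Section 3 states the results without noise, and Section 4 treats noise. Section 5 evaluates the constants for Gaussian amplitudes, and Section 6 concludes. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Gaussian Width}

For a compact set $K$, let $w(K)=\E\max_{{\bf b}\in K}{\bf g}^{\rm T}{\bf b}$, where ${\bf g}$ is a standard Gaussian vector.

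\begin{theorem}[Gordon \cite{gordon85,gordon88}]\label{gordon}
(a) Let $K$ be a closed subset of the Euclidean unit sphere with $w(K)<m/\sqrt{m+1}$. A uniformly distributed subspace of codimension $m$ misses $K$ with probability at least $1-3.5\exp(-(m/\sqrt{m+1}-w(K))^2/18)$.

(b) Let ${\bf G}$ be an $M\times n$ standard Gaussian matrix, and let $K$ be a closed subset of the sphere of radius $a$ in $\R^n$. Then $\E\|{\bf G}\|_{\rm op}\le\sqrt M+\sqrt n$ and
$$
\E\min_{\|{\bf u}\|_2=1}\max_{{\bf b}\in K}{\bf u}^{\rm T}{\bf Gb}\ge w(K)-a\sqrt M .
$$
\end{theorem}

The two random quantities in (b) are Lipschitz functions of ${\bf G}$, so their fluctuations are $O(1)$ for fixed $a$.

\subsection{$\ell_0$-ZAP}

Norms and inner products without subscripts are normalized:
$$
\langle{\bf u},{\bf v}\rangle=\frac1N\sum_iu_iv_i,\qquad\|{\bf v}\|^2=\langle{\bf v},{\bf v}\rangle .
$$
Fix $\alpha>0$, put $\theta=1/\alpha$, and define
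$$
f(u)={\rm sgn}(u)(1-\alpha|u|)_+,\qquad\phi(u)=\int_0^uf,\qquad F(\x)=\frac1N\sum_i\phi(x_i).
$$
Let $\Pj={\bf I}-\A^\dagger\A$ be the projection onto $\ker\A$. With $f$ applied entrywise, $\ell_0$-ZAP is
\begin{equation}\label{zap}
\x_0=\A^\dagger{\bf y},\qquad\x_{n+1}=\x_n-\gamma\Pj f(\x_n).
\end{equation}
The attracting term in \cite{jin,wgc} is $\alpha f$; its factor $\alpha$ is absorbed in $\gamma$ here.

Let $\partial\phi(u)=\{f(u)\}$ for $u\ne0$, and $\partial\phi(0)=[-1,1]$. Write $\z\in\partial F(\x)$ if $\zeta_i\in\partial\phi(x_i)$ for all $i$. The function $\phi(u)+\alpha u^2/2$ is convex, and $|u|-\phi(u)$ has an $\alpha$-Lipschitz derivative. The latter fact and the convexity of $|u|$ give, for $\zeta\in\partial\phi(a+h)$,
\begin{equation}\label{point}
h\zeta\ge\begin{cases}f(a)h+2(-a-h)_+-\alpha h^2,&a>0,\\ |h|-\alpha h^2,&a=0.\end{cases}
\end{equation}
For $0<t<\theta$, let $\Lambda_t$ be the odd function equal to $(\min\{u/t,(\theta-u)/(\theta-t)\})_+$ for $u\ge0$. Solving piece by piece shows that
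\begin{equation}\label{tri}
\zeta\in\partial\phi(u-t\zeta)\iff\zeta=\Lambda_t(u).
\end{equation}

The continuous-time version of (\ref{zap}), called the \emph{flow}, is
\begin{equation}\label{flow}
\x(0)=({\bf I}-\Pj)\x^*,\qquad\dot\x(\tau)=-\Pj\z(\tau),\qquad\z(\tau)\in\partial F(\x(\tau)).
\end{equation}
It is the subgradient flow of a convex function minus a quadratic. Such a flow has a unique absolutely continuous solution, and $\frac{d}{d\tau}F(\x(\tau))=-\|\Pj\z(\tau)\|^2$ for almost every $\tau$ \cite[Ch.~III]{brezis}.

\subsection{Signal Model and Constants}

The following assumptions hold throughout. The entries of $\A$ are i.i.d.\ centered Gaussian, and $M/N\to\delta\in(0,1)$. The signal $\x^*$ is deterministic, and its support $I$ has size $S$ with $S/N\to\rho\in(0,1)$. The empirical law of $(|x_i^*|)_{i\in I}$ converges, together with its second moment, to the law of a variable $X>0$. This variable has a bounded nonincreasing density $p$ and $m_2=\E X^2<\infty$. Random signals independent of $\A$ are covered by conditioning.

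Since $f$ is odd, changing signs of columns allows us to take $\x^*\ge0$. Let $X^*$ be distributed as $X$ with probability $\rho$, and equal to $0$ otherwise. The abbreviation \emph{w.h.p.}\ means with probability tending to one as $N\to\infty$, all other parameters being fixed.

Put $R(\lambda)=\E(|Z|-\lambda)_+^2$ and
$$
\Psi(k)=\min_{\lambda\ge0}\{\rho(1+k\lambda^2)+(1-\rho)R(\lambda)\},
$$
$$
W=W(\alpha)=\E(1-\alpha X)_+^2,\qquad\kappa=\sup_{t>0}\frac{\E[X^2;X\le t]}{t^2}.
$$
The function $\Psi$ is continuous and strictly increasing on $(0,\infty)$, and it tends to $1$ as $k\to\infty$. We have $\delta_\alpha=\Psi(W)$, and $\Psi(1)$ is the Donoho--Tanner threshold. Because $p$ is nonincreasing, $0<\kappa\le1/3$, and $W(\alpha)$ decreases strictly from $1$ to $0$. The \emph{critical parameter} $\alpha_c$ is defined by
$$
W(\alpha_c)=\kappa .
$$

Two facts about $\Psi$ will be used. First, its minimizer $\lambda>0$ satisfies $\rho k\lambda=(1-\rho)\E(|Z|-\lambda)_+$. Integration by parts gives $\lambda R(\lambda)\le2\E(|Z|-\lambda)_+$. Therefore
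\begin{equation}\label{tail}
(1-\rho)R(\lambda)\le2\rho k .
\end{equation}
Second, let $\lambda_0=\sqrt{2\ln(1/\rho)}$. Then $R(\lambda_0)\le\rho$, while $R((1-\varepsilon)\lambda_0)\ge\rho^{1-\varepsilon}$ for fixed $\varepsilon\in(0,1)$ and small $\rho$. So as $\rho\to0$, uniformly for $k$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{asym}
\Psi(k)\sim k\rho\lambda_0^2,\qquad\lambda\sim\lambda_0,\qquad(1-\rho)R(\lambda/2)>\Psi(k).
\end{equation}

\begin{definition}\label{def}
$\ell_0$-ZAP is \emph{convergent at $\delta$} if there are constants $C,T,\gamma_0>0$, independent of $N$, such that w.h.p.
$$
\|\x_n-\x^*\|\le C\gamma\quad\text{for all }\gamma\in(0,\gamma_0]\text{ and all }n\ge T/\gamma .
$$
\end{definition}

This is the form of convergence established for $\ell_1$-ZAP in \cite{wgc}, with the added requirement that the constants be independent of the dimension.

\section{Convergence in Non-Noisy Scenario}

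Subsection 3.1 states the lemmas and Subsection 3.2 the main result. The critical parameter is discussed in Subsection 3.3, and the convergence rate in Subsection 3.4.

\subsection{Lemmas}

The first lemma turns Theorem \ref{gordon}(a) into a statement about empirical laws. In weak limits, the value $0$ of $x_i^*$ is treated as a point isolated from $(0,\infty)$, so that membership of $I$ passes to the limit.

\begin{lemma}\label{types}
There are events $\mathcal E_N$, holding w.h.p., with the following property. Along any subsequence of dimensions, take $\A\in\mathcal E_N$, $\h\in\ker\A$ with $\|\h\|\to a<\infty$, and $\z\in[-1,1]^N$. Along a further subsequence, the empirical law of $(x_i^*,h_i,\zeta_i)$ converges to the law of a triple $(X^*,H,\Theta)$ with $\E H^2\le a^2$ and $\E H\Theta=\lim\langle\h,\z\rangle$. On an extended probability space:
\begin{itemize}
\item[(a)] There is a standard Gaussian $Z$, independent of $X^*$, with $\E HZ\ge a\sqrt\delta$.
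\item[(b)] If $\|\Pj\z\|\to0$ and $\E\Theta^2>0$, there are $\lambda'>0$ and a standard Gaussian $Z'$, independent of $X^*$, with $\E(Z'-\lambda'\Theta)^2\le\delta$.
\end{itemize}
\end{lemma}

Nothing is asserted about the joint law of $Z$ and $Z'$.

The directional derivative of $F$ at the signal is
$$
L(\h)=\max_{\z\in\partial F(\x^*)}\langle\z,\h\rangle=\frac1N\Big(\sum_{i\in I}f(x_i^*)h_i+\sum_{i\notin I}|h_i|\Big).
$$
The next lemma is the usual descent cone calculation \cite{stojnic,almt}, applied to a weighted $\ell_1$ norm.

\begin{lemma}\label{local}
(a) If $\delta>\delta_\alpha$, there is $c>0$ such that w.h.p.\ $L(\h)\ge c\|\h\|$ for all $\h\in\ker\A$.

(b) If $\delta<\delta_\alpha$, there is $c>0$ such that w.h.p.\ some ${\bf d}\in\ker\A$ has $\|{\bf d}\|=1$ and $L({\bf d})\le-c$.
\end{lemma}

Lemma \ref{local}(a) gives a basin of attraction of radius about $c/\alpha$, which vanishes as $\delta\downarrow\delta_\alpha$. The remaining lemmas show that the flow reaches this basin nevertheless. The property required is:
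\begin{itemize}
\item[(R)] For every $r>0$ there is $T$, independent of $N$, such that w.h.p.\ $\|\x(\tau)-\x^*\|\le r$ for some $\tau\le T$.
\end{itemize}

\begin{lemma}\label{mild}
Suppose $\alpha\sqrt{m_2}\le1/12$, or suppose $X$ is half-normal and $\alpha\sqrt{m_2}\le0.12$. Let $\delta>\delta_\alpha$ and $r>0$. There is $c>0$ such that w.h.p.\ $\langle\h,\z\rangle\ge c$ for all $\h\in\ker\A$ with $r\le\|\h\|\le\|\x^*\|$ and all $\z\in\partial F(\x^*+\h)$. Consequently (R) holds.
\end{lemma}

\begin{lemma}\label{nostat}
Let $\alpha<\alpha_c$ and $k_1>W$. There is $\rho_1=\rho_1(p,\alpha,k_1)>0$ such that the following holds for $\rho<\rho_1$ and $\delta=\Psi(k)$ with $W<k\le k_1$. For every $r>0$ there is $c>0$ such that w.h.p.\ $\|\Pj\z\|\ge c$ for all $\h\in\ker\A$ with $r\le\|\h\|\le\frac\theta4\sqrt{kS/N}$ and all $\z\in\partial F(\x^*+\h)$.
\end{lemma}

The bound $\rho_1$ depends neither on $r$ nor on $k-W$. This is why the threshold is exact at fixed $\rho$.

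\begin{lemma}\label{reach}
Let $\alpha<\alpha_c$. There is $\rho_0=\rho_0(p,\alpha)>0$ such that (R) holds for all $\rho<\rho_0$ and all $\delta\in(\delta_\alpha,1)$.
\end{lemma}

Lemmas \ref{types}--\ref{reach} are proved in Appendices A--E.

\subsection{Main Result}

\begin{theorem}\label{below}
Let $\alpha>0$ and $\rho\in(0,1)$ be arbitrary, and let $\delta<\delta_\alpha$. There are $r,C>0$ such that w.h.p., for every $\gamma>0$ and every initial value, at most $1+C/\gamma$ consecutive iterates of $\ell_0$-ZAP satisfy $\|\x_n-\x^*\|\le r$.
\end{theorem}

\begin{theorem}\label{above}
Assume one of the following.
\begin{itemize}
\item[(i)] $\alpha\sqrt{m_2}\le1/12$, or $X$ is half-normal and $\alpha\sqrt{m_2}\le0.12$.
\item[(ii)] $\alpha<\alpha_c$ and $\rho<\rho_0(p,\alpha)$.
\end{itemize}
Then $\ell_0$-ZAP is convergent at every $\delta\in(\delta_\alpha,1)$.
\end{theorem}

Both theorems are proved in Appendix F. Together with (\ref{asym}) they give the following.

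\begin{corollary}\label{cor}
Under (i) or (ii), the phase transition of $\ell_0$-ZAP is exactly $\delta_\alpha$, which is strictly less than the Donoho--Tanner threshold. For fixed $\alpha<\alpha_c$, the ratio of the two thresholds tends to $W(\alpha)$ as $\rho\to0$. The limit $W(\alpha)$ takes every value in $(\kappa,1)$.
\end{corollary}

\subsection{Discussions on $\alpha_c$}

Let ${\rm mmse}(s)=\E(X^*-\E[X^*\mid X^*+\sqrt sZ])^2$, and put
$$
\delta_{\rm AMP}=\sup_{s>0}{\rm mmse}(s)/s .
$$
This is the threshold of Bayesian AMP \cite{krzakala}, which uses the full law of the signal.

\begin{theorem}\label{sharp}
For all $\alpha$ and $\rho$, $\ell_0$-ZAP is not convergent, in the sense of Definition \ref{def}, at any $\delta<\delta_{\rm AMP}$. Moreover $\delta_{\rm AMP}\ge(\kappa-o(1))\rho\lambda_0^2$ as $\rho\to0$. Hence, if $\alpha>\alpha_c$ and $\rho$ is small enough, the conclusion of Theorem \ref{above} fails on the nonempty interval $(\delta_\alpha,\delta_{\rm AMP})$.
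\end{theorem}

The proof is in Appendix G. It adapts the lower bound for first-order methods of \cite{cmw,mw} to exact projections, and it is included to show that $\alpha_c$ is sharp. Bayesian AMP at vanishing density is analyzed in \cite{takeuchi}. Unlike Theorem \ref{below}, Theorem \ref{sharp} says nothing about iteration counts that grow with $N$.

\subsection{Convergence Rate}

Appendix F shows that, near the signal, the distance decreases by a fixed multiple of $\gamma$ in each step until it is $O(\gamma)$. Suppose that, from then on, $\gamma$ is halved after every block of a sufficiently large constant number of steps. Under the hypotheses of Theorem \ref{above}, the iterates then converge to $\x^*$ itself. They reach accuracy $\varepsilon$ in $O(1+\ln(1/\varepsilon))$ steps, with a constant independent of $N$.

\section{Convergence in Noisy Scenario}

Now let ${\bf y}=\A\x^*+{\bf e}$, and run (\ref{zap}) unchanged. The noise may depend on $\A$ and $\x^*$.

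\begin{theorem}\label{noisy}
Assume (i) or (ii) of Theorem \ref{above}, and let $\delta>\delta_\alpha$. There are $C,T,\gamma_0>0$, independent of $N$, such that w.h.p.
$$
\|\x_n-\x^*\|\le C\big(\gamma+\|\A^\dagger{\bf e}\|\big)
$$
simultaneously for all $\gamma\in(0,\gamma_0]$, all ${\bf e}$ with $\|\A^\dagger{\bf e}\|\le\gamma_0$, and all $n\ge T/\gamma$.
\end{theorem}

The proof is in Appendix F. The theorem also covers an approximately sparse signal $\x^*+{\bf v}$ with $\|{\bf v}\|$ small, because ${\bf e}=\A{\bf v}$ satisfies $\|\A^\dagger{\bf e}\|\le\|{\bf v}\|$.

\section{Numerical Values}

This section evaluates the formulas for standard Gaussian amplitudes, the model used in \cite{wgc} up to scale. It reports no simulations. Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. Then
$$
W=\frac{(\theta^2+1)(2\Phi(\theta)-1)+2\theta\varphi(\theta)-4\theta\varphi(0)}{\theta^2},\qquad
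\kappa=\max_{t>0}\frac{2\Phi(t)-1-2t\varphi(t)}{t^2}\approx0.214 .
$$
The limiting ratio in Corollary \ref{cor} takes the following values.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$&$0.12$&$0.5$&$1$&$\uparrow\alpha_c\approx1.20$\\\hline
$W(\alpha)$&$0.823$&$0.449$&$0.254$&$0.214$
\end{tabular}
\end{center}
Case (i) applies at the sparsity ratio $\rho=0.05$ used in \cite{wgc}. For $\alpha=0.12$ it gives the threshold $0.186$, against $0.204$ for (\ref{l1}).

\section{Conclusion}

For Gaussian measurements and unimodal amplitudes, $\ell_0$-ZAP has the phase transition (\ref{curve}) when the non-convexity is mild, and when $\alpha<\alpha_c$ and the density is low. In these regimes it succeeds from the least square solution as soon as $\delta$ exceeds the threshold at which the signal becomes a local minimizer. Its threshold remains unknown for strong non-convexity at moderate density, and for signals without small entries.

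\appendix

\section{The Proof of Lemma \ref{types}}

\begin{proof}
Let $\mathcal K$ be the set of laws of triples $(X^*,H,Z)$ in which $Z$ is standard Gaussian and independent of $X^*$, and $\E H^2\le1$. This set is weakly compact. By the Cauchy--Schwarz inequality, $HZ$ is uniformly integrable over $\mathcal K$, so $\E HZ$ is continuous on $\mathcal K$. Let $\mathcal A$ be the compact set of $(X^*,H)$-marginals of those members for which $\E HZ\ge\sqrt\delta$.

Fix a metric for weak convergence and $\varepsilon>0$. The members of $\mathcal K$ whose marginal is at distance at least $\varepsilon$ from $\mathcal A$ form a compact set. On this set, $\E HZ\le\beta$ for some $\beta<\sqrt\delta$. Let $B_N$ consist of the vectors $\h$ with $\|\h\|=1$ for which the empirical law of $(x_i^*,h_i)$ is at distance at least $\varepsilon$ from $\mathcal A$.

Let ${\bf g}$ be standard Gaussian. Almost surely, the empirical law of $(x_i^*,g_i)$ converges to the product law and $\|{\bf g}\|\to1$. Every sequence $\h\in B_N$ then has a subsequence along which the empirical law of $(x_i^*,h_i,g_i)$ converges to a member of that compact set, with $\langle{\bf g},\h\rangle\to\E HZ$. Thus $\limsup_N\sup_{B_N}\langle{\bf g},\h\rangle\le\beta$. The supremum is at most $\|{\bf g}\|$, so the same bound holds for its expectation. By Theorem \ref{gordon}(a), $\ker\A$ misses $B_N$ w.h.p.

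The row space of $\A$ is uniformly distributed with codimension $N-M$, so the same argument applies to it with $1-\delta$ in place of $\delta$. Let $\mathcal E_N$ be the intersection of the two events, with $\varepsilon=\varepsilon_N\to0$ slowly enough.

For the sequences in the statement, tightness gives a limit, Fatou's lemma gives $\E H^2\le a^2$, and uniform integrability gives $\E H\Theta=\lim\langle\h,\z\rangle$. If $a>0$, the law of $(X^*,H/a)$ lies in $\mathcal A$. Sampling $Z$ from its conditional law given $(X^*,H)$ proves (a). The case $a=0$ is trivial.

For (b), the row space vectors $\z-\Pj\z$ have the same limit law as $\z$. Hence $\E\Theta Z'\ge\sqrt{(1-\delta)\E\Theta^2}$ for a suitable $Z'$. Take $\lambda'=\sqrt{(1-\delta)/\E\Theta^2}$ and expand the square.
\end{proof}

In Appendices B--D, each assertion is proved for all $\A\in\mathcal E_N$ and all large $N$, by applying Lemma \ref{types} to a sequence of counterexamples with $c\to0$. Since the graph of $\partial\phi$ is closed, $\z\in\partial F(\x^*+\h)$ implies $\Theta\in\partial\phi(X^*+H)$ almost surely.

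\section{The Proof of Lemma \ref{local}}

\begin{proof}
(a) Suppose $\|\h\|=\sqrt\delta$ and $\limsup L(\h)\le0$. Choose $\z\in\partial F(\x^*)$ with $\langle\z,\h\rangle=L(\h)$. In the limit, $\Theta=f(X^*)$ on $\{X^*>0\}$, $H\Theta=|H|$ on $\{X^*=0\}$, and $\E H\Theta\le0$. For every $\lambda\ge0$, Lemma \ref{types}(a) and pointwise maximization over $H$ give
$$
\delta\le\E[2HZ-H^2-2\lambda H\Theta]\le\rho(1+W\lambda^2)+(1-\rho)R(\lambda).
$$
Hence $\delta\le\delta_\alpha$, a contradiction.

(b) By the minimax theorem, the minimum of $L$ on the unit ball of $\ker\A$ equals $-\min\{\|\Pj\z\|:\z\in\partial F(\x^*)\}$. Suppose this tends to zero along a subsequence. Since $W>0$, Lemma \ref{types}(b) applies, and
$$
\delta\ge\E(Z'-\lambda'\Theta)^2\ge\rho(1+W\lambda'^2)+(1-\rho)R(\lambda')\ge\delta_\alpha .
$$
This is again a contradiction.
\end{proof}

\section{The Proof of Lemma \ref{mild}}

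\begin{proof}
By scaling, assume $m_2=1$. Then $\alpha\le0.12$, and Jensen's inequality gives $W\ge(1-\alpha)^2>1/3$. If the first assertion fails, Lemma \ref{types} gives a limit with $0<a\le\sqrt\rho$ and $\E H\Theta\le0$. Let $\lambda$ be the minimizer in $\Psi(W)$, and put
$$
\sigma=\frac a{\sqrt{\delta_\alpha}},\quad U=\frac H\sigma,\quad t=\sigma\lambda,\quad b=1-2\alpha t,\quad\chi=\frac1{1-\alpha t},\quad q=\frac{\delta_\alpha}{\rho(\lambda^2+3)} .
$$
By (\ref{tail}), $1+W\lambda^2\le\delta_\alpha/\rho\le1+2W+W\lambda^2$. Therefore
\begin{equation}\label{ranges}
\tfrac13\le q\le1,\qquad\sigma^2\le\frac1{q(\lambda^2+3)},\qquad\alpha t\le\frac\alpha{\sqrt W}<\frac17 .
\end{equation}
In particular $b>0$ and $1\le\chi^2\le2\le6q$. Since $\delta>\delta_\alpha$, Lemma \ref{types}(a) gives
\begin{equation}\label{c1}
\E[2UZ-U^2-2\lambda U\Theta]>\delta_\alpha .
\end{equation}

\emph{An upper bound for the left side.} On $\{X^*=0\}$, (\ref{point}) bounds the integrand by $(|Z|-\lambda)_+^2/b$. On $\{X^*=X>0\}$, put $u=-bU$, $v=\lambda f(X)-Z$ and $m=bX/\sigma$. By (\ref{point}), $b$ times the integrand is at most
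$$
\sup_u\{2uv-u^2-4\lambda(u-m)_+\}=v^2-(v-m)_+^2+(v-2\lambda-m)_+^2 .
$$
Define the positive, decreasing and convex function
$$
D(u)=\E\big[(Z+\lambda-u)_+^2-(Z-\lambda-u)_+^2\big]=2\int_{-\lambda}^\lambda\E(Z+s-u)_+\,ds .
$$
The mean over $Z$ of the supremum is $1+\lambda^2f(X)^2-D(m+\lambda(1-f(X)))$. Since $1-f(X)\le\alpha X$, the argument of $D$ is at most $X/(\sigma\chi)$. So the left side of (\ref{c1}) is at most
$$
b^{-1}\big(\delta_\alpha-\rho\,\E D(X/(\sigma\chi))\big).
$$
A contradiction follows once we show that
\begin{equation}\label{c2}
\rho\,\E D(X/(\sigma\chi))\ge2\alpha t\,\delta_\alpha .
\end{equation}

\emph{The contribution of the small entries.} By the symmetry of $Z$,
$$
\int_0^\infty D=\frac{\E(Z+\lambda)^3}3=\frac{\lambda(\lambda^2+3)}3,\qquad
\int_0^\infty u^2D(u)\,du=\frac{\E(Z+\lambda)^5}{30}=\frac{\lambda(\lambda^4+10\lambda^2+15)}{30}.
$$
Let $\Upsilon\ge0$ have density proportional to $D$, and let $B=\sigma\chi\Upsilon$. The two integrals give $\E\Upsilon^2\le(\lambda^2+3)/6$, so $\E B^2\le\chi^2/(6q)$ by (\ref{ranges}). After a change of variables, (\ref{c2}) reads
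\begin{equation}\label{c3}
\chi\,\E p(B)\ge6\alpha q .
\end{equation}

A nonincreasing density is a mixture of uniform densities. Thus $p(x)=\E[\Omega^{-1}1\{\Omega>x\}]$ almost everywhere, for some $\Omega>0$ with $\E\Omega^2=3$. Consequently $\E p(B)=\E g(\Omega)$, where $g(u)=\Pr(B<u)/u$. The function $g$ is convex and decreasing because the density of $B$ is. The inequalities of Jensen and Markov give
$$
\chi\,\E p(B)\ge\chi g(\sqrt3)\ge\frac\chi{\sqrt3}\Big(1-\frac{\chi^2}{18q}\Big)\ge\frac1{\sqrt3}\Big(1-\frac1{18q}\Big)\ge\frac{17q}{18\sqrt3}>\frac q2 .
$$
The third inequality uses $1\le\chi^2\le6q$, and the fourth uses $1/3\le q\le1$. This proves (\ref{c3}) for $\alpha\le1/12$. For the half-normal density, Jensen's inequality and the same ranges give
$$
\chi\,\E p(B)\ge\sqrt{2/\pi}\,\chi e^{-\chi^2/(12q)}\ge\sqrt{2/\pi}\,e^{-1/(12q)}\ge\sqrt{2/\pi}\,e^{-1/12}q>0.72q ,
$$
which proves (\ref{c3}) for $\alpha\le0.12$.

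Finally, $\h(\tau)=\x(\tau)-\x^*$ satisfies $\|\h(0)\|<\|\x^*\|$ almost surely, and $\frac d{d\tau}\|\h\|^2=-2\langle\h,\z\rangle\le-2c$ until $\|\h\|\le r$. This gives (R).
\end{proof}

\section{The Proof of Lemma \ref{nostat}}

\begin{proof}
\emph{Step 1: a scalar inequality.} Put $Q(t)=\E\Lambda_t(X)^2$. There is $c_1=c_1(p,\alpha)>0$ such that
\begin{equation}\label{gap}
Q(t)\le W-c_1t,\qquad0<t<\theta .
\end{equation}
To see this, note that for $0<s<1$ the set $\{u>0:\Lambda_t(u)>s\}$ is the interval $\{f>s\}=(0,\theta(1-s))$ shifted right by $ts$. Hence
$$
W-Q(t)=\int_0^12s\int_0^{ts}\big[p(u)-p(u+\theta(1-s))\big]\,du\,ds ,
$$
and the integrand is nonnegative. If $p$ were constant on $(0,\theta)$, then $W=\theta^{-2}\E[X^2;X\le\theta]\le\kappa$, contrary to $\alpha<\alpha_c$. So $p(u_1)>p(u_2)$ for some $0<u_1<u_2<\theta$. For $s\le\min\{u_1/\theta,1-u_2/\theta\}$, the inner integral is at least $ts(p(u_1)-p(u_2))$. This proves (\ref{gap}).

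\emph{Step 2: the kernel inequality.} If the lemma fails, Lemma \ref{types} applies with $\|\Pj\z\|\to0$ and $0<a\le\frac\theta4\sqrt{k\rho}$. Then $\E H\Theta=\lim\langle\h,\Pj\z\rangle=0$. Let $\lambda$ be the minimizer in $\Psi(k)$; by (\ref{asym}) we may assume $\lambda\ge1$. Put $\sigma=a/\sqrt\delta$, $U=H/\sigma$ and $t=\sigma\lambda$. Since $\delta\ge\rho k\lambda^2$, we have $0<t\le\theta/4$. Lemma \ref{types}(a) gives
$$
\rho(1+k\lambda^2)+(1-\rho)R(\lambda)=\delta\le\E[2UZ-U^2-2\lambda U\Theta].
$$
By (\ref{point}) and (\ref{tail}), the event $\{X^*=0\}$ contributes at most
$$
\frac{(1-\rho)R(\lambda)}{1-2\alpha t}\le(1-\rho)R(\lambda)+8\alpha t\rho k .
$$
Let $\E_I$ denote expectation given $X^*>0$, and write $X$ for $X^*$ on this event. Put
$$
V=-H/t,\qquad Y=-Z/\lambda,\qquad\Delta=V-\Theta-Y .
$$
On this event the integrand equals $\lambda^2[(\Theta+Y)^2-\Delta^2]$, and $\lambda^2\E_IY^2=1$. From here on, $C$ denotes constants depending only on $p,\alpha,k_1$. We obtain
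\begin{equation}\label{kerineq}
k+\E_I\Delta^2\le\E_I\Theta^2+\frac2\lambda|\E_I\Theta Z|+\frac{Ct}{\lambda^2}.
\end{equation}

\emph{Step 3: the row space inequality.} If $\E\Theta^2>0$, Lemma \ref{types}(b) and $|\Theta|\le1$ give
$$
\rho\,\E_I(Z'-\lambda'\Theta)^2+(1-\rho)R(\lambda')\le\delta\le\rho(1+k\lambda'^2)+(1-\rho)R(\lambda').
$$
The second inequality comes from the definition of $\Psi(k)$. The first one and (\ref{asym}) force $\lambda'\ge\lambda/2$ when $\rho$ is small. Expanding the square,
\begin{equation}\label{rowineq}
\E_I\Theta^2\le k+\frac4\lambda|\E_I\Theta Z'| .
\end{equation}
If $\E\Theta^2=0$, this holds trivially with $Z'=Z$.

\emph{Step 4: the error terms.} Put $B=Y+\Delta$. Since $\Theta\in\partial\phi(X-tV)$, (\ref{tri}) gives $\Theta=\Lambda_t(X-tB)$. The slope of $\Lambda_t$ is $1/t$ on $[-t,t]$, and at most $2\alpha$ in absolute value elsewhere. Therefore $\Gamma=|\Theta-\Lambda_t(X)|$ satisfies
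$$
\Gamma\le2\alpha t|B|+\min\{2,|B|\}\,1\{X\le t(1+|B|)\}.
$$
Introduce the weight $\omega=\min\{1+X^2/t^2,\,1/t\}$. As $p$ is bounded, $\E_I\omega^{-1}\le Ct$. On the event in the indicator, $\omega\le3+2B^2$. Hence
$$
\Gamma^2\omega\le8\alpha^2tB^2+22B^2\,1\{X\le t(1+|B|)\}.
$$
Separating the cases $|\Delta|\ge|Y|$ and $|\Delta|<|Y|$ gives
$$
B^2\,1\{X\le t(1+|B|)\}\le4\Delta^2+4Y^2\,1\{X\le t(1+2|Y|)\}.
$$
Since $Y$ is independent of $X$, the last term has mean at most $Ct/\lambda^2$. Define $m>0$ by $m^2=\E_I\Delta^2/t+\lambda^{-2}$; it is finite because $\E H^2<\infty$. We have shown that $\E_I\Gamma^2\omega\le Ctm^2$.

Each of $Z$ and $Z'$ is independent of $X$. So $\E_IZ^2/\omega=\E_IZ'^2/\omega=\E_I\omega^{-1}$, and $\Lambda_t(X)$ is uncorrelated with both. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{errs}
\E_I\Gamma+|\E_I\Theta Z|+|\E_I\Theta Z'|\le Ctm .
\end{equation}

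\emph{Step 5: conclusion.} Substitute (\ref{rowineq}) and (\ref{errs}) into (\ref{kerineq}), and divide by $t$. This gives $m^2\le Cm/\lambda+C/\lambda^2$, so $m\le C/\lambda$. Also $\E_I\Theta^2\le Q(t)+2\E_I\Gamma$. Using (\ref{kerineq}) once more, together with (\ref{gap}),
$$
W<k\le Q(t)+\frac{Ct}\lambda\le W-\Big(c_1-\frac C\lambda\Big)t .
$$
This is impossible when $\lambda>C/c_1$. By (\ref{asym}), that condition holds for all $\rho$ below a bound depending only on $p,\alpha,k_1$.
\end{proof}

\section{The Proof of Lemma \ref{reach}}

\begin{proof}
In this appendix, sums are normalized by $S$:
$$
[{\bf u},{\bf v}]=\frac1S\sum_iu_iv_i,\quad|{\bf v}|^2=[{\bf v},{\bf v}],\quad|{\bf v}|_1=\frac1S\sum_i|v_i|,\quad J(\x)=\frac1S\sum_i\phi(x_i).
$$
The parts of ${\bf v}$ on and off the support are ${\bf v}_I$ and ${\bf v}_O$. Write $\delta=\Psi(k)$ with $k>W$, and put $k_1=(4+2\alpha\sqrt{m_2})^2$. Assertions hold w.h.p.\ for each fixed $\rho$. The symbol $o(1)$ denotes a quantity that tends to zero with $\rho$, uniformly for $k\in[W,k_1]$.

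\emph{Step 1: two properties of the kernel.} For $k\le k_1$ we claim:
\begin{itemize}
\item[(K1)] Every $\h\in\ker\A$ satisfies $|\h_O|_1\ge(\sqrt k-o(1))|\h|$.
\item[(K2)] For every ${\bf v}$ supported on $I$, there is ${\bf b}$ supported off $I$ with ${\bf v}+{\bf b}\in\ker\A$, $|{\bf b}|\le|{\bf v}|/\lambda_0$ and $|{\bf b}|_1\le(\sqrt k+o(1))|{\bf v}|$.
\end{itemize}
Fix $\varepsilon\in(0,1)$. By (\ref{asym}), $M=(1+o(1))k\lambda_0^2S$. Consider the Euclidean unit vectors with $\|\h_O\|_1\le(1-\varepsilon)\sqrt{kS}$. Splitting the Gaussian entries off $I$ at level $\lambda_0$ bounds their width by
$$
\sqrt S+(1-\varepsilon)\lambda_0\sqrt{kS}+\sqrt{NR(\lambda_0)}=(1-\varepsilon+o(1))\sqrt M .
$$
Theorem \ref{gordon}(a) gives (K1).

For (K2), scale $\A$ to have unit variance, and let $m=\lfloor(1+\varepsilon)^2k\lambda_0^2S\rfloor$. Let $K$ consist of the vectors supported off $I$ with exactly $m$ nonzero entries, each equal to $\pm1/(\lambda_0\sqrt m)$. They have Euclidean norm $1/\lambda_0$ and $\ell_1$ norm $\sqrt m/\lambda_0\le(1+\varepsilon)\sqrt{kS}$. Since $m/N=O(\rho\lambda_0^2)$, the $m$th largest of $N-S$ Gaussian magnitudes is at least $(1-o(1))\lambda_0$. Hence $w(K)\ge(1+\varepsilon-o(1))\sqrt M$.

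By Theorem \ref{gordon}(b), for small $\rho$ the convex set $\A\,{\rm conv}(K)$ contains the ball of radius $(1+\varepsilon/2)\sqrt M$. The columns indexed by $I$ form a matrix of norm at most $(1+o(1))\sqrt M$. So $-\A{\bf v}\in\A\,{\rm conv}(K)$ for every Euclidean unit vector ${\bf v}$ supported on $I$. This gives (K2).

\emph{Step 2: the case $k>k_1$.} Let $\h=\x(\tau)-\x^*$. Adding rows only shrinks the kernel, so (K1) holds with $k_1$ in place of $k$. We have $|\z_I|\le1$ and $|\x^*|\to\sqrt{m_2}$. By (\ref{point}), whenever $|\h|\le|\x^*|$,
$$
[\h,\z]\ge(\sqrt{k_1}-2-\alpha|\h|)|\h|\ge|\h| .
$$
Thus $|\h|$ decreases at least at unit speed, and (R) holds. From now on, $k\le k_1$.

\emph{Step 3: the entries off the support stay small.} Off the support, $h_i\zeta_i\ge0$. So $[\h,\z]\ge-|\h|$, and $|\h(\tau)|\le|\x^*|+\tau$. The vector $\x(0)$ is the projection of $\x^*$ onto a uniform $M$-dimensional subspace, so $|\x(0)|^2\to\delta m_2$ in probability. It follows that
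$$
|\h_O(0)|=o(1),\qquad J(\x(0))\le\sqrt{N/S}\,|\x(0)|=O(\lambda_0).
$$
The energy identity and $J\ge0$ give $\int_0^T|\Pj\z|\,d\tau=O(\sqrt{T\lambda_0})$.

Apply (K2) to ${\bf v}=\h_I$. Since $\h_O-{\bf b}\in\ker\A$, (\ref{point}) and (K1) give
\begin{align*}
\frac12\frac d{d\tau}|\h_O|^2&=-[\h_O-{\bf b},\z]-[{\bf b},\Pj\z]\\
&\le-|\h_O|_1+\alpha|\h_O|^2+|{\bf b}|_1+|{\bf b}|\,|\Pj\z|\\
&\le\alpha|\h_O|^2+o(1)|\h|+\lambda_0^{-1}|\h|\,|\Pj\z| .
\end{align*}
By Gronwall's inequality, for each fixed $T$,
\begin{equation}\label{offsmall}
\sup_{\tau\le T}|\h_O(\tau)|=o(1).
\end{equation}

\emph{Step 4: the flow comes close to the signal.} Weak convexity gives
\begin{equation}\label{energy}
J(\x)-J(\x^*)\le[\h,\z]+\tfrac\alpha2|\h|^2 .
\end{equation}
Integrate this over $\tau\in[0,1]$. Since $J$ decreases along the flow, $J(\x^*)\le\theta/2$ and $\int_0^1[\h,\z]\,d\tau\le|\x^*|^2/2$, we get $J(\x(1))\le C_0$ for a constant $C_0=C_0(p,\alpha)$. Given $\eta\in(0,1)$, put $T=1+C_0/\eta^2$. By the energy identity, $|\Pj\z|\le\eta$ at some time $\tau_1\in[1,T]$.

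Work at time $\tau_1$, with $\rho$ small in terms of $\eta$. We may assume $\h\ne0$. We have $[\h,\z]=[\h,\Pj\z]\le\eta|\h|$. With (\ref{point}), (K1) and (\ref{offsmall}), this gives
$$
-[\h_I,\z_I]\ge(\sqrt k-3\eta)|\h| .
$$
Applying (K2) to ${\bf v}=\z_I$ gives
$$
|\z_I|^2=[\z_I+{\bf b},\Pj\z]-[{\bf b},\z]\le(\sqrt k+3\eta)|\z_I| .
$$
Put $t=|\h|/\sqrt k$ and ${\bf u}=-\h_I/t$, so that $|{\bf u}|\le\sqrt k$. The last two inequalities imply
\begin{equation}\label{near}
|{\bf u}-\z_I|^2\le12\sqrt k\,\eta+9\eta^2,\qquad|\z_I|\ge\sqrt W-3\eta .
\end{equation}
Also $\zeta_i\in\partial\phi(x_i^*-tu_i)$ for $i\in I$.

We claim that, for every $t_1>0$, these relations force $t\le t_1$ when $\eta$ is small in terms of $t_1,p,\alpha$ and $N$ is large. Otherwise, take a sequence of counterexamples with $\eta\to0$ in which the empirical law of $(x_i^*,u_i,\zeta_i)_{i\in I}$ converges, with first marginal the law of $X$. Assume also that the values of $t$ converge to a limit in $[t_1,\infty]$, again denoted $t$. By (\ref{near}), the limit triple is $(X,\Theta,\Theta)$ with $\E\Theta^2\ge W$. There are three cases.
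\begin{itemize}
\item If $t=\infty$, then $\Theta=0$, because $\partial\phi$ vanishes outside $[-\theta,\theta]$.
\item If $t<\theta$, then $\Theta=\Lambda_t(X)$ by (\ref{tri}), so $\E\Theta^2<W$ by (\ref{gap}).
\item If $\theta\le t<\infty$, write $X=x+t\Theta$ with $\Theta\in\partial\phi(x)$. As $X>0$, both $x$ and $\Theta$ are nonnegative. When $\Theta>0$ we have $\Theta\le1-\alpha x$, so $X\le t$. Thus $\Theta\le(X/t)1\{X\le t\}$, and $\E\Theta^2\le\kappa<W$.
\end{itemize}
Each case is a contradiction, which proves the claim.

\emph{Step 5: the flow cannot leave again.} Put $t_2=\theta/4$. For $0<s<\theta$, the minimizer of $\phi(x)+(x-v)^2/(2s)$ is $v-s\Lambda_s(v)$, by (\ref{tri}). Differentiating the minimum in $s$ shows that
$$
\min_x\Big\{\phi(x)-\phi(v)+\frac{(x-v)^2}{2t_2}\Big\}=-\frac12\int_0^{t_2}\Lambda_s(v)^2\,ds .
$$
Let $\h\in\ker\A$ have $|\h|=\sqrt k\,t_2$. Then (K1) reads $|\h_O|_1\ge kt_2/2+|\h|^2/(2t_2)-o(1)$. Use $\phi(x)\ge|x|-\alpha x^2/2$ off the support, and the last display on the support. Since $\alpha\le1/t_2$, (\ref{gap}) gives, for small $\rho$,
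\begin{equation}\label{barrier}
J(\x^*+\h)-J(\x^*)\ge\frac12\int_0^{t_2}(k-Q(s))\,ds-o(1)\ge c_2:=\frac{c_1t_2^2}8 .
\end{equation}

Choose $t_1<t_2$ with $\sqrt{k_1}\,t_1+\alpha k_1t_1^2/2<c_2$. Then choose $\eta$ and $T$ as in Step 4. Finally choose $\rho_0\le\rho_1$ so small that all the estimates above hold. These choices depend only on $p$ and $\alpha$.

At time $\tau_1$ we have $|\h|\le\sqrt k\,t_1$, and (\ref{energy}) gives $J(\x)-J(\x^*)<c_2$. By (\ref{barrier}), $|\h|<\sqrt k\,t_2$ at all later times. Hence Lemma \ref{nostat} applies as long as $\|\h\|\ge r$, and during that time $F$ decreases at rate at least $c^2$. Since $0\le F\le\theta/2$, the flow reaches $\|\h\|\le r$ by time $T+\theta/c^2$.
\end{proof}

\section{The Proofs of Theorems \ref{below}, \ref{above} and \ref{noisy}}

\begin{proof}[Proof of Theorem \ref{below}]
Take ${\bf d}$ and $c$ from Lemma \ref{local}(b), and suppose $\|\x-\x^*\|\le r$. An index $i\in I$ with $x_i\le0$ has either $x_i^*\le\sqrt r$ or $|x_i-x_i^*|>\sqrt r$. For large $N$, such indices form a fraction $O(\sqrt r)$ of all indices. For the other $i\in I$, $|f(x_i)-f(x_i^*)|\le\alpha|x_i-x_i^*|$. So, for $r$ small enough,
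$$
\langle f(\x),{\bf d}\rangle\le L({\bf d})+\|(f(\x)-f(\x^*))_I\|\le-c/2 .
$$
Each step taken from inside the ball therefore increases $\langle\x_n,{\bf d}\rangle$ by at least $\gamma c/2$. This quantity varies by at most $2r$ over the ball. The theorem follows with $C=4r/c$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{above} and \ref{noisy}]
It suffices to prove Theorem \ref{noisy}. Property (R) holds by Lemma \ref{mild} or Lemma \ref{reach}.

\emph{Comparison with the flow.} Consider any recursion
$$
\tilde\x_0=\x(0),\qquad\tilde\x_{n+1}=\tilde\x_n-\gamma\Pj\z_n,\qquad\z_n\in\partial F(\tilde\x_n+{\bf b}_n),
$$
with $\gamma+\|{\bf b}_n\|\le\beta\le1$. Let $\tilde\x(\tau)$ be its linear interpolation, and put ${\bf u}=\tilde\x(\tau)-\x(\tau)\in\ker\A$. For $n=\lfloor\tau/\gamma\rfloor$, the vector ${\bf u}$ is within $\beta$ of $\tilde\x_n+{\bf b}_n-\x(\tau)$. Weak convexity gives
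$$
\frac12\frac d{d\tau}\|{\bf u}\|^2=-\langle{\bf u},\z_n-\z(\tau)\rangle\le\alpha(\|{\bf u}\|+\beta)^2+2\beta .
$$
By Gronwall's inequality, with $C_T$ depending only on $T$ and $\alpha$,
\begin{equation}\label{compare}
\|\tilde\x_{\lfloor\tau/\gamma\rfloor}-\x(\tau)\|\le C_T\sqrt\beta,\qquad\tau\le T .
\end{equation}

\emph{The final phase.} This part follows the argument of \cite{wgc,chengu}. Put $\nn=\A^\dagger{\bf e}$ and $\h_n=\x_n-\x^*-\nn\in\ker\A$. Let $c\le1$ be given by Lemma \ref{local}(a), and put $r=c/(2\alpha)$. Apply (R) with radius $r/2$, and (\ref{compare}) with $\tilde\x_n=\x_n-\nn$. If $\gamma_0$ is small, then $\|\h_n\|\le r$ for some $n\le T/\gamma$.

The function $L$ is $1$-Lipschitz, and $\nn$ is orthogonal to $\h_n$. So, whenever $\|\h_n\|\le r$ and $\alpha\|\nn\|\le1$, (\ref{point}) gives
$$
\langle\h_n,f(\x_n)\rangle\ge L(\h_n+\nn)-\alpha\|\h_n+\nn\|^2-\|\nn\|\ge\tfrac c2\|\h_n\|-3\|\nn\| .
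$$
It follows that
$$
\|\h_{n+1}\|^2\le\|\h_n\|^2-\gamma c\|\h_n\|+6\gamma\|\nn\|+\gamma^2 .
$$
Put $b=2(6\|\nn\|+\gamma)/c$, and take $\gamma_0$ so small that $b+\gamma\le r$. If $b\le\|\h_n\|\le r$, then $\|\h_{n+1}\|\le\|\h_n\|-\gamma c/4$. If $\|\h_n\|<b$, then $\|\h_{n+1}\|\le b+\gamma$. So after at most $\lceil4r/(c\gamma)\rceil$ further steps, $\|\h_n\|\le b+\gamma$ holds forever. Since $\|\x_n-\x^*\|\le\|\h_n\|+\|\nn\|$, the theorem follows.
\end{proof}

\section{The Proof of Theorem \ref{sharp}}

\begin{proof}
Let $\delta<\delta_{\rm AMP}$, and fix $s>0$ with ${\rm mmse}(s)\ge\delta s$. For a Lipschitz function $g$, consider
$$
\tilde\x_0=\x(0),\qquad\tilde\x_{n+1}=\tilde\x_n-\Pj g(\tilde\x_n).
$$
Steps 1 and 2 show that, for each fixed $n$,
\begin{equation}\label{lower}
\|\tilde\x_n-\x^*\|^2\ \text{converges in probability to a limit that is at least }\delta s .
\end{equation}
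This implies the first assertion. Indeed, take $g=\gamma\Lambda_\gamma$. By (\ref{tri}), the bound (\ref{compare}) applies to this recursion as well as to $\ell_0$-ZAP. If $\ell_0$-ZAP were convergent, then $\|\tilde\x_n-\x^*\|=O(\sqrt\gamma)$ w.h.p.\ at $n=\lceil T/\gamma\rceil$. This contradicts (\ref{lower}) for small fixed $\gamma$.

\emph{Step 1: conditioning.} We use the conditioning technique for rotationally invariant matrices, as in \cite{vamp}. Put $c=\sqrt{\delta(1-\delta)}$. Let $Z_0,Z_1,\dots$ be independent standard Gaussian variables, independent of $X^*$. Independent standard Gaussian vectors ${\bf z}_0,{\bf z}_1,\dots$ will be constructed. Say that a Lipschitz function of $(X^*,Z_0,\dots,Z_m)$ \emph{represents} a vector if its entrywise application to $(\x^*,{\bf z}_0,\dots,{\bf z}_m)$ gives that vector, up to an error whose norm tends to zero in probability. Inner products of represented vectors converge to the corresponding expectations.

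Let $e_0=X^*/\sqrt{\rho m_2},e_1,\dots$ be orthonormal in $L^2$. Suppose each $e_j$ is a Lipschitz function of $(X^*,Z_0,\dots,Z_{j-1})$ and is orthogonal to all the $Z_i$. Let ${\bf e}_j$ be the corresponding vectors. We claim that the ${\bf z}_j$ can be chosen so that $\Pj$ acts on representatives as the linear map
\begin{equation}\label{action}
Pe_j=(1-\delta)e_j+cZ_j,\qquad PZ_j=ce_j+\delta Z_j .
\end{equation}
Assume this for $j<m$. Condition on ${\bf z}_j$ and $\Pj{\bf e}_j$ for $j<m$. The space $\mathcal V={\rm span}\{{\bf e}_j,\Pj{\bf e}_j:j<m\}$ is invariant under $\Pj$, and on $\mathcal V^\perp$ the projection $\Pj$ is still uniformly distributed. By orthogonality in $L^2$, the component ${\bf v}$ of ${\bf e}_m$ in $\mathcal V^\perp$ differs from ${\bf e}_m$ by a vanishing error. Moreover,
$$
\Pj{\bf v}=\beta{\bf v}+\sqrt{\beta(1-\beta)}\,\|{\bf v}\|\,{\bf o},
$$
where $\beta\to1-\delta$ in probability, and ${\bf o}$ is uniform among the vectors of norm one orthogonal to $\mathcal V$ and ${\bf v}$. Rescale ${\bf o}$ to an independent chi-distributed length, and add an independent standard Gaussian vector in the finitely many missing directions. The result is a fresh standard Gaussian vector ${\bf z}_m$ with $\|{\bf z}_m-{\bf o}\|\to0$. This proves the first identity of (\ref{action}), and the second follows from $\Pj^2=\Pj$.

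Any Lipschitz function of the variables already present is a linear combination of the existing $e_j$ and $Z_j$ and at most one new $e_m$. Hence every $\tilde\x_n$ has a representative $\Xi_n$. Let $\mathcal U$ be the linear isometry with $\mathcal Ue_j=Z_j$.

\emph{Step 2: the information available to the iteration.} We have $\Xi_0=\delta X^*-c\,\mathcal UX^*$ and $P\Xi_0=0$. We show by induction that $\Xi_n$ is a function of
$$
\mathcal O_n=(\Xi_0,\mathcal Uu_1,\dots,\mathcal Uu_n),
$$
where each $u_j$ is a function of $\mathcal O_{j-1}$ and is orthogonal to all the $Z_i$. A linear combination of the $Z_i$ that is orthogonal to $\mathcal UX^*,\mathcal Uu_1,\dots,\mathcal Uu_n$ is independent of $g(\Xi_n)$. So $g(\Xi_n)$ is a linear combination of the entries of $\mathcal O_n$ plus a variable $u_{n+1}$ orthogonal to all the $Z_i$. By (\ref{action}), $\Xi_{n+1}$ is a function of $\mathcal O_{n+1}$.

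The following observation will be used. Let $\xi\sim N(0,s)$ be independent of $X^*$, and let $u$ be a function of $X^*+\xi$ and of variables independent of $(X^*,\xi)$. Then $\E(u-X^*)^2\ge\delta s$. If also $\E u\xi=0$, applying this bound to $(1-\delta)u+\delta(X^*+\xi)$ gives
\begin{equation}\label{orth}
\frac{1-\delta}\delta\,\E(u-X^*)^2\ge s .
\end{equation}

Let $\hat u_n$ be the orthogonal projection of $X^*$ onto ${\rm span}\{u_1,\dots,u_n\}$, with $\hat u_0=0$. Put $\xi_n=-(c/\delta)\,\mathcal U(X^*-\hat u_n)$. This is a Gaussian variable of variance $s_n=\frac{1-\delta}\delta\E(X^*-\hat u_n)^2$. The list $\mathcal O_n$ is equivalent to $(X^*+\xi_n,\mathcal Uu_1,\dots,\mathcal Uu_n)$, and the $\mathcal Uu_j$ are independent of $(X^*,\xi_n)$.

Taking $u=0$ in (\ref{orth}) gives $s_0\ge s$. Suppose $s_n\ge s$. Using one extra independent Gaussian variable, split $\xi_n$ into independent Gaussian parts $\xi$ and $\xi'$, with $\xi\sim N(0,s)$. The observation then applies to $\Xi_n$ and to $\hat u_{n+1}$, and the latter is orthogonal to $\xi$. Hence $\E(\Xi_n-X^*)^2\ge\delta s$ and $s_{n+1}\ge s$. This proves (\ref{lower}).

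\emph{Step 3: low density.} Fix $t>0$ and $\varepsilon\in(0,1/2)$. Now put $\sqrt s=t/((1-2\varepsilon)\lambda_0)$ and $Y=X^*+\sqrt sZ$. Bayes' formula gives
$$
0\le\E[X^*\mid Y]\le\frac\rho{1-\rho}\,e^{Y^2/(2s)}\,\E X .
$$
On the event $\{0<X^*\le t,\ |Z|\le\varepsilon\lambda_0\}$ we have $|Y|\le(1-\varepsilon)\lambda_0\sqrt s$, so this bound tends to zero with $\rho$. Therefore
$$
\frac{{\rm mmse}(s)}s\ge(1-2\varepsilon)^2\rho\lambda_0^2\Big(\frac{\E[X^2;X\le t]}{t^2}-o(1)\Big).
$$
Optimizing over $t$ and $\varepsilon$ proves the second assertion. The third follows from (\ref{asym}), because $W<\kappa$ when $\alpha>\alpha_c$.
\end{proof}

\end{document}
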